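# A Short Proof of the Error Bound for Switched Linear System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Switched linear systems are identified from a single trajectory, along which the data are dependent and the active mode is hidden. Massucci, Lauer and Gilson bounded the prediction error in this setting, uniformly over a regularized model class. Their proof combines a Rademacher complexity bound for mixing processes, built on independent blocks, with a decomposition theorem for the switching loss. This paper proves the same bound, with the same assumptions and constants, without either result. The dependence is handled by a telescoping sum along the observed trajectory, and the switching loss by a single comparison step. The only inequality quoted, beyond elementary ones, is Hoeffding's lemma. The argument also tightens the associated model selection bound and gives a variant valid at every confidence level.

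*Keywords:* Switched systems, System identification, Error bounds, Mixing processes.

## 1. Introduction

A switched linear system produces each output with one of several linear subsystems, and the choice is not observed. Fitting such a system to data is a nonconvex problem, usually solved by heuristics. Useful guarantees must therefore cover all the models of a class, and they must allow for dependence between the data points.

Massucci, Lauer and Gilson obtained such a guarantee for stationary $\beta$-mixing data [11, Theorem 3] and used it to estimate the number of modes. Their proof draws on two lines of work. The first deals with dependence: the bound of Mohri and Rostamizadeh [16] replaces the sample by independent blocks, following Yu [17], and applies McDiarmid's inequality [13] to them. The second deals with switching: Lauer decomposed the Rademacher complexity of the loss over the submodels [7] and showed that sorting the submodels captures the effect of regularization [8]. We know of no other proof of the theorem. The later bounds of [15] concern finite classes of quantized models and also rely on [17]. Bounds without mixing are studied in [9], but for the risk considered here some measure of dependence is unavoidable, since a trajectory may repeat one random point for a long time.

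This paper gives a direct proof. Its main observation is that the classical proof of McDiarmid's inequality can be run on the dependent data themselves, at the price of an additive error whose mean is at most a mixing coefficient. Independent blocks are then unnecessary, and all the fluctuations can be controlled by one exponential moment.

Several ingredients have precedents. The closest is the work of Agarwal and Duchi [2] on stable online algorithms, which uses delayed martingales and the distance between the conditional and stationary laws of one data point; see also [1]. Interlaced subsamples appear in the Rademacher bounds of Kuznetsov and Mohri [6]. Comparing a law with a product measure one coordinate at a time goes back to Marton [10], and averaging dependent terms inside an exponential moment to Hoeffding [5]. For the loss, we keep the sorting idea of [8] and adapt the two-point argument of Meir and Zhang [14], in the vector form due to Maurer [12]. The symmetrization and the estimate for linear functions are standard [3]. The contribution is the use of these ideas to bypass the results on which [11] rests, with no loss in the constants.

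*Paper Organization:* Section 2 fixes the setting. Section 3 states the bounds and the two lemmas behind them, and compares the proof with the original one. Section 4 concludes. The appendices contain the complete proofs.

*Notation:* We write $[n]=\{1,\dots,n\}$. For probability measures $P$ and $Q$, we set $Ph=\int h\,dP$ and $\|Q-P\|_{\rm TV}=\sup_A|Q(A)-P(A)|$, and $P^\mu$ is the product of $\mu$ copies of $P$. The symbols $\sigma$, $\sigma_i$ and $\sigma_{ij}$ denote uniform random signs, independent of each other and of everything else.

## 2. Preliminaries

The setting is that of [11]. Section 2.1 describes the models and Sect. 2.2 the data.

### 2.1. Switched linear models and their risk

A data point is a pair $z=(\boldsymbol x,y)\in\mathcal Z=\mathbb R^d\times[-M,M]$, with $M>0$. In system identification, the regressor $\boldsymbol x$ collects past inputs and outputs. It is not assumed to be bounded.

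A model $\boldsymbol f=(f_j)_{1\le j\le C}$ consists of $C$ linear submodels $f_j(\boldsymbol x)=\boldsymbol w_j^T\boldsymbol x$. For $q\in(0,\infty]$ and a radius $\Lambda$, the model class is
$$
\mathcal F=\mathcal F(C,\Lambda)=\{\boldsymbol f:\|\Omega(\boldsymbol f)\|_q\le\Lambda\},\qquad \Omega(\boldsymbol f)=[\|\boldsymbol w_1\|_2,\dots,\|\boldsymbol w_C\|_2]^T .
$$
Predictions are clipped to $\overline f_j(\boldsymbol x)=\min(M,\max(-M,f_j(\boldsymbol x)))$. For $p\in\{1,2\}$, the switching loss is
$$
\ell_{\boldsymbol f}(z)=\min_{j\in[C]}|y-\overline f_j(\boldsymbol x)|^p .
$$

Set $B=(2M)^p$ and $\kappa=p(2M)^{p-1}$. Clipping is $1$-Lipschitz, $s\mapsto s^p$ is $\kappa$-Lipschitz on $[0,2M]$, and a minimum changes by at most the largest change of its arguments. Hence
$$
0\le\ell_{\boldsymbol f}(z)\le B,\qquad |\ell_{\boldsymbol f}(z)-\ell_{\boldsymbol f'}(z)|\le\kappa\max_{j\in[C]}|f_j(\boldsymbol x)-f'_j(\boldsymbol x)|. \tag{1}
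$$

Given observations $Z_t=(\boldsymbol X_t,Y_t)$, $t\in[n]$, with common law $P$, the risk and the empirical risk are
$$
L(\overline{\boldsymbol f})=P\ell_{\boldsymbol f},\qquad \hat L(\overline{\boldsymbol f})=\frac1n\sum_{t=1}^n\ell_{\boldsymbol f}(Z_t).
$$
The loss and the risks are continuous in the $\boldsymbol w_j$'s. Suprema over models can thus be restricted to a countable dense set and are measurable.

### 2.2. Dependent data

The observations are taken from a stationary process $(Z_t)_{t\in\mathbb Z}$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by $(Z_s)_{s\le t}$. Conditional laws are always regular versions.

**Definition 1** ($\beta$-mixing). *The mixing coefficient at lag $k\geq1$ is*
$$
\beta(k)=\mathbb E\sup_A|\mathbb P(A\mid\mathcal G_0)-\mathbb P(A)|,
$$
*where $A$ ranges over the events generated by $(Z_t)_{t\ge k}$. The process is $\beta$-mixing if $\beta(k)\to0$.*

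Fix positive integers $a,\mu$ with $n=2a\mu$. Let $Q_t$ be the conditional law of $Z_t$ given $\mathcal G_{t-2a}$. We split the sample into $2a$ interlaced subsamples and attach to each a random measure of its dependence:
$$
\mathbf S^k=(Z_{2a(i-1)+k})_{1\le i\le\mu},\qquad \Delta_k=\frac1\mu\sum_{i=1}^\mu\|Q_{2a(i-1)+k}-P\|_{\rm TV},\qquad k\in[2a].
$$
Stationarity and Definition 1 give
$$
\mathbb E\Delta_k\le\beta(2a)\le\beta(a). \tag{2}
$$
This is the only consequence of mixing that will be used.

## 3. Error bounds without independent blocks

Section 3.1 presents the main bound and its two ingredients. Section 3.2 extends it to model selection, and Sect. 3.3 details what has been simplified.

### 3.1. Error bound for a fixed number of modes

**Theorem 1** (Theorem 3 in [11]). *Let $Z_1,\dots,Z_n$ come from a stationary $\beta$-mixing process, with $n=2a\mu$. Let $\delta\in(0,1)$ satisfy $\delta'=\delta-4(\mu-1)\beta(a)>0$. With probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F(C,\Lambda)$ satisfies*
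$$
L(\overline{\boldsymbol f})\le\hat L(\overline{\boldsymbol f})+\Gamma(C,\Lambda)+3(2M)^p\sqrt{\frac{\log\frac4{\delta'}}{2\mu}},
$$
*where*
$$
\Gamma(C,\Lambda)=2p(2M)^{p-1}\alpha(C,q)\frac{\Lambda\sqrt{\sum_{i=1}^\mu\|\boldsymbol X_{2a(i-1)+1}\|_2^2}}{\mu}
$$
*and*
$$
\alpha(C,q)=\begin{cases}C,&q=\infty,\\ \frac q{q-1}C^{1-1/q},&1<q<\infty,\\ 1+\log C,&q=1,\\ \frac1{1-q},&0<q<1.\end{cases}
$$

The first ingredient compares a function of a dependent subsample with its mean under independent sampling.

**Lemma 1.** *Let $F:\mathcal Z^\mu\to\mathbb R$ be measurable and vary by at most $B/\mu$ when any one argument is changed. For $k\in[2a]$, set*
$$
\xi_k(F)=F(\mathbf S^k)-P^\mu F-B\Delta_k .
$$
*Then $\mathbb E\,e^{\lambda\xi_k(F)}\le e^{\lambda^2B^2/(8\mu)}$ for all $\lambda>0$.*

The second ingredient concerns twice the empirical Rademacher complexity of the loss,
$$
\Psi(z_1,\dots,z_\mu)=\frac2\mu\,\mathbb E\sup_{\boldsymbol f\in\mathcal F}\sum_{i=1}^\mu\sigma_i\ell_{\boldsymbol f}(z_i).
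$$

**Lemma 2.** *The function $\Psi$ varies by at most $B/\mu$ when any one argument is changed, and*
$$
\Psi(z_1,\dots,z_\mu)\le\frac{2\kappa\,\alpha(C,q)\Lambda}{\mu}\sqrt{\sum_{i=1}^\mu\|\boldsymbol x_i\|_2^2}.
$$

*Proofs of Lemmas 1–2 and Theorem 1.* These are given in Appendix B.

The moment bound of Lemma 1 is preserved by convex combinations, whatever the dependence between their terms. The $2a$ subsamples and the data-dependent complexity can therefore be treated together. A union bound over the subsamples would instead multiply the failure probability by $2a$.

### 3.2. Consequences for model selection

To select the number of modes, the bound must hold simultaneously for all $C\in[\overline C]$ and all radii in a grid $\Lambda_1<\dots<\Lambda_K=\Lambda$. Let $\tilde\Lambda(\boldsymbol f)$ be the least grid value that is at least $\|\Omega(\boldsymbol f)\|_q$.

**Theorem 2.** *Let the data be as in Theorem 1 and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $C\in[\overline C]$ and $\boldsymbol f\in\mathcal F(C,\Lambda)$,*
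$$
L(\overline{\boldsymbol f})\le\hat L(\overline{\boldsymbol f})+\Gamma(C,\tilde\Lambda(\boldsymbol f))+(2M)^p\rho,
$$
*where $\rho$ can be either of the following:*

*(i) $\displaystyle\rho=3\sqrt{\frac{\log(\overline CK)+\log\frac4{\delta'}}{2\mu}}$, provided that $\delta'=\delta-4(\mu-1)\beta(a)>0$;*

*(ii) $\displaystyle\rho=2\sqrt{\frac{\log(\overline CK)+\log\frac2\delta}{2\mu}}+\frac{4\beta(2a)}\delta$.*

*Proof of Theorem 2.* This is given in Appendix C.

Part (i) implies Theorem 4 of [11], in which $\delta'$ has the smaller value $\delta-4\overline CK(\mu-1)\beta(a)$. The factor $\overline CK$ disappears because the $\Delta_k$'s do not depend on the model class. Part (ii) needs no lower bound on $\delta$ and can remain informative when $\mu\beta(a)$ is large.

### 3.3. Comparison with the original proof

The proof printed in [11] is brief because it quotes its main steps. The comparison below is between complete arguments.

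For the dependence, the route through [16] separates odd and even blocks and transfers them to independent blocks by Yu's lemma. It then applies McDiarmid's inequality, symmetrizes blockwise, and reduces the complexity of blocks to that of single points. A second transfer and a second concentration step lead to the empirical complexity. Here, Yu's lemma, both transfers and the reduction from blocks to points are absent. Lemma 1 replaces them together with McDiarmid's inequality, and its proof is the usual proof of that inequality with one extra comparison of means.

For the loss, the route through [7] first decomposes the minimum over the submodels and then applies scalar contraction to each of them. Lemma 2 removes the minimum, the power, the absolute value and the clipping in one step. Quoting a general vector contraction inequality would not do the same: that of [12] costs a factor $\sqrt2$, and that of [4] relies on chaining and has an unspecified constant. Since (1) involves a maximum rather than a Euclidean norm, the Khintchine inequality used in [12] is not needed either.

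## 4. Conclusion

The error bound of [11] follows from a telescoping sum and a two-point identity, without independent blocks or a decomposition theorem. In this proof, the dependence is summarized by a random error common to all model classes, so that model selection pays for it only once. This error involves the conditional law of a single future point. Bounding it for concrete switched systems may thus be easier than bounding $\beta(a)$, which involves the whole future.

## Appendix A. Basic facts on bounded functions

Let $h$ be a measurable function with values in an interval $[b,b+c]$, and let $P,Q$ be probability measures. Hoeffding's lemma [5] states that
$$
Q\,e^{\lambda(h-Qh)}\le e^{\lambda^2c^2/8}\qquad\text{for all }\lambda>0. \tag{A.1}
$$
In addition, the formula $Qh=b+\int_b^{b+c}Q(h>s)\,ds$ and its analogue for $P$ give
$$
Qh\le Ph+c\,\|Q-P\|_{\rm TV}. \tag{A.2}
$$

## Appendix B. Proof of Theorem 1

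### B.1. Proof of Lemma 1

Write $t_i=2a(i-1)+k$ for $0\le i\le\mu$. For $i\in[\mu]$, define
$$
h_i(z)=\int F(Z_{t_1},\dots,Z_{t_{i-1}},z,z_{i+1},\dots,z_\mu)\,dP(z_{i+1})\cdots dP(z_\mu).
$$
The function $h_i$ is determined by $\mathcal G_{t_{i-1}}$ and takes its values in an interval of length $B/\mu$. Moreover,
$$
Ph_1=P^\mu F,\qquad Ph_{i+1}=h_i(Z_{t_i})\quad(i<\mu),\qquad h_\mu(Z_{t_\mu})=F(\mathbf S^k).
$$
Telescoping and then applying (A.2), we get
$$
\xi_k(F)=\sum_{i=1}^\mu\Big[h_i(Z_{t_i})-Ph_i-\frac B\mu\|Q_{t_i}-P\|_{\rm TV}\Big]\le\sum_{i=1}^\mu V_i,
$$
where $V_i=h_i(Z_{t_i})-Q_{t_i}h_i$ is $\mathcal G_{t_i}$-measurable. Given $\mathcal G_{t_{i-1}}$, the function $h_i$ is fixed and $Z_{t_i}$ has law $Q_{t_i}$. Thus (A.1) yields
$$
\mathbb E\big[e^{\lambda V_i}\mid\mathcal G_{t_{i-1}}\big]\le e^{\lambda^2B^2/(8\mu^2)}.
$$
Using this successively for $i=\mu,\dots,1$ proves the lemma. ∎

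### B.2. Proof of Lemma 2

Permuting the submodels changes neither the loss nor $\|\Omega(\boldsymbol f)\|_q$. As in [8], we may therefore take all suprema in this proof over the models of $\mathcal F$ with $\|\boldsymbol w_1\|_2\ge\dots\ge\|\boldsymbol w_C\|_2$. These satisfy $j^{1/q}\|\boldsymbol w_j\|_2\le\|\Omega(\boldsymbol f)\|_q\le\Lambda$, with $1/\infty=0$.

For bounded real functions $g,h$ of the model,
$$
\mathbb E\sup_{\boldsymbol f}\,[g(\boldsymbol f)+\sigma h(\boldsymbol f)]=\frac12\sup_{\boldsymbol f,\boldsymbol f'}\big[g(\boldsymbol f)+g(\boldsymbol f')+|h(\boldsymbol f)-h(\boldsymbol f')|\big]. \tag{B.1}
$$
Indeed, averaging over the two signs gives this identity without the absolute value, which can be inserted because $\boldsymbol f$ and $\boldsymbol f'$ can be exchanged.

Take $h(\boldsymbol f)=\ell_{\boldsymbol f}(z_i)$ and $g(\boldsymbol f)=\sum_{l\ne i}\sigma_l\ell_{\boldsymbol f}(z_l)$, with the signs in $g$ held fixed. Whatever $z_i$ is, the right-hand side of (B.1) lies between $\sup g$ and $\sup g+B/2$. Averaging over these signs and multiplying by $2/\mu$ proves the first claim.

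For the second claim, let $H_i(\boldsymbol f)=\kappa\sum_{j=1}^C\sigma_{ij}f_j(\boldsymbol x_i)$. Any $\boldsymbol v\in\mathbb R^C$ satisfies $v_j=\mathbb E[\sigma_{ij}\sum_l\sigma_{il}v_l]$, and so $\max_j|v_j|\le\mathbb E|\sum_l\sigma_{il}v_l|$. By (1),
$$
|\ell_{\boldsymbol f}(z_i)-\ell_{\boldsymbol f'}(z_i)|\le\mathbb E|H_i(\boldsymbol f)-H_i(\boldsymbol f')|.
$$
Hence, for any fixed bounded $g$,
$$
\begin{aligned}
\mathbb E\sup_{\boldsymbol f}\,[g(\boldsymbol f)+\sigma_i\ell_{\boldsymbol f}(z_i)]
&\le\frac12\,\mathbb E\sup_{\boldsymbol f,\boldsymbol f'}\big[g(\boldsymbol f)+g(\boldsymbol f')+|H_i(\boldsymbol f)-H_i(\boldsymbol f')|\big]\\
&=\mathbb E\sup_{\boldsymbol f}\,[g(\boldsymbol f)+H_i(\boldsymbol f)].
\end{aligned}
$$
The first line uses (B.1) and $\sup\mathbb E\le\mathbb E\sup$. The second uses (B.1) given $H_i$, and the fact that $\sigma H_i$ has the same law as $H_i$.

Apply this for $i=1,\dots,\mu$ with $g(\boldsymbol f)=\sum_{l<i}H_l(\boldsymbol f)+\sum_{l>i}\sigma_l\ell_{\boldsymbol f}(z_l)$, conditionally on the signs in $g$. The Cauchy–Schwarz inequality and $\mathbb E\|\sum_i\sigma_{ij}\boldsymbol x_i\|_2^2=\sum_i\|\boldsymbol x_i\|_2^2$ then give
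$$
\frac\mu2\Psi(z_1,\dots,z_\mu)\le\kappa\,\mathbb E\sup_{\boldsymbol f}\sum_{j=1}^C\boldsymbol w_j^T\sum_{i=1}^\mu\sigma_{ij}\boldsymbol x_i\le\kappa\Lambda\sum_{j=1}^Cj^{-1/q}\sqrt{\sum_{i=1}^\mu\|\boldsymbol x_i\|_2^2}.
$$
The sum $\sum_{j=1}^Cj^{-1/q}$ is at most $\int_0^Cs^{-1/q}ds$ if $1<q\le\infty$, at most $1+\int_1^Cs^{-1}ds$ if $q=1$, and at most $1+\int_1^\infty s^{-1/q}ds$ if $q<1$. In each case this bound equals $\alpha(C,q)$. ∎

### B.3. Proof of the theorem

Define
$$
\Phi(z_1,\dots,z_\mu)=\sup_{\boldsymbol f\in\mathcal F}\Big[L(\overline{\boldsymbol f})-\frac1\mu\sum_{i=1}^\mu\ell_{\boldsymbol f}(z_i)\Big].
$$
Let $U_i,U_i'$, $i\in[\mu]$, be independent with law $P$. Exchanging $U_i$ and $U'_i$ preserves their joint law, so
$$
P^\mu\Phi\le\mathbb E\sup_{\boldsymbol f}\frac1\mu\sum_{i=1}^\mu[\ell_{\boldsymbol f}(U_i')-\ell_{\boldsymbol f}(U_i)]=\mathbb E\sup_{\boldsymbol f}\frac1\mu\sum_{i=1}^\mu\sigma_i[\ell_{\boldsymbol f}(U_i')-\ell_{\boldsymbol f}(U_i)]\le P^\mu\Psi .
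$$

Lemma 1 applies to $\Phi$ by (1) and to $-\Psi$ by Lemma 2. Form the convex combinations
$$
\xi=\frac1{4a}\sum_{k=1}^{2a}\xi_k(\Phi)+\frac12\,\xi_1(-\Psi),\qquad \Delta=\frac1{4a}\sum_{k=1}^{2a}\Delta_k+\frac12\,\Delta_1 .
$$
Since the subsamples partition the data, every $\boldsymbol f\in\mathcal F$ satisfies
$$
\begin{aligned}
L(\overline{\boldsymbol f})-\hat L(\overline{\boldsymbol f})&\le\frac1{2a}\sum_{k=1}^{2a}\Phi(\mathbf S^k)\\
&=\Psi(\mathbf S^1)+(P^\mu\Phi-P^\mu\Psi)+2\xi+2B\Delta\\
&\le\Gamma(C,\Lambda)+2\xi+2B\Delta,
\end{aligned}\tag{B.2}
$$
where the last line uses Lemma 2 and $P^\mu\Phi\le P^\mu\Psi$.

By Lemma 1 and the convexity of the exponential, $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2B^2/(8\mu)}$. By (2), $\mathbb E\Delta\le\beta(2a)$. For any $\epsilon>0$, Markov's inequality, applied to $e^{\lambda\xi}$ with $\lambda=4\mu\epsilon/B$ and to $\Delta$, gives
$$
\mathbb P\{\xi>B\epsilon\}\le e^{-2\mu\epsilon^2},\qquad \mathbb P\{2\Delta>\epsilon\}\le\frac{2\beta(2a)}\epsilon. \tag{B.3}
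$$
Outside these two events, (B.2) is at most $\Gamma(C,\Lambda)+3B\epsilon$.

Choose $\epsilon=\sqrt{\log(4/\delta')/(2\mu)}$, so that $\epsilon\ge1/\sqrt{2\mu}$. If $\mu=1$, then $3B\epsilon>B\ge L(\overline{\boldsymbol f})$ and the bound always holds. If $\mu\ge2$, then $\sqrt{2\mu}\le2(\mu-1)$, and the two events have total probability at most
$$
\frac{\delta'}4+2\sqrt{2\mu}\,\beta(2a)\le\delta'+4(\mu-1)\beta(a)=\delta .
$$
This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Apply (B.2) to each of the $\overline CK$ classes $\mathcal F(C,\Lambda_l)$. The variable $\xi$ depends on the class, but $\Delta$ does not. Every $\boldsymbol f\in\mathcal F(C,\Lambda)$ belongs to $\mathcal F(C,\tilde\Lambda(\boldsymbol f))$. By (B.3) and a union bound, with probability at least $1-\overline CKe^{-2\mu\epsilon^2}$,
$$
L(\overline{\boldsymbol f})\le\hat L(\overline{\boldsymbol f})+\Gamma(C,\tilde\Lambda(\boldsymbol f))+2B\epsilon+2B\Delta \tag{C.1}
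$$
holds for all $C\in[\overline C]$ and all $\boldsymbol f\in\mathcal F(C,\Lambda)$.

For (i), take $\epsilon=\sqrt{\log(4\overline CK/\delta')/(2\mu)}\ge1/\sqrt{2\mu}$. Then (C.1) fails with probability at most $\delta'/4$. As in Appendix B.3, the case $\mu=1$ is trivial, and otherwise $\mathbb P\{2\Delta>\epsilon\}\le4(\mu-1)\beta(a)$. The total failure probability is at most $\delta$.

For (ii), take $\epsilon=\sqrt{\log(2\overline CK/\delta)/(2\mu)}$. Then (C.1) fails with probability at most $\delta/2$. Markov's inequality gives $\mathbb P\{\Delta>2\beta(2a)/\delta\}\le\delta/2$; if $\beta(2a)=0$, this holds because $\Delta=0$ almost surely. Outside these two events, (C.1) yields the stated bound. ∎
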